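# Beyond the Clock: A Sharp Dichotomy for Random Rotations on Connected Lie Groups and Discrete Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Rotations multiply attention logits, without bias, by any normalized continuous positive-definite function of a time difference. We ask which other position groups allow this, when the random rotations may depend on position in any way. We answer the question for Lie groups with finitely many components and for discrete locally residually finite groups, which include all matrix groups with the discrete topology. In these classes, one head dimension serves every prior without bias if and only if the group has an abelian subgroup of finite index. On every other group in these classes, the optimal worst-case relative bias, without rescaling of the logits, is exactly the same as for kernels with no symmetry. For the planar rotations of RoPE it equals $1-\pi/4$, in particular on $SO(3)$, $SE(2)$ and $SE(3)$, and the phase of a Gaussian field attains it. The discrete case uses the classification of finite simple groups.

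## 1 Introduction

Rotary Position Embedding (RoPE) [2] encodes position by rotating queries and keys. Chen et al. [1] asked how expressive such rotations are. They showed that frequencies sampled from the Fourier transform of a normalized positive-definite prior $f$ give a rotated logit with mean $q^\top k\,f(s-t)$. A designer can therefore choose the modulation first and derive the rotations from it. Their ClockRoPE does this for daily and weekly routines.

Times on a line or a clock form an abelian group, but many positions used in attention do not. Camera poses lie in $SE(3)$, vehicle poses in $SE(2)$, and paths in a tree in a free group. Rotary encodings have been proposed for several such domains [5, 6, 7]. It is natural to ask whether the modulation can still be chosen freely there.

Bochner's theorem no longer supplies suitable frequencies, but this does not settle the question. A random rotation need not be a group representation, and its angles could be any random functions of position. We determine the best that all such schemes can do. Our contributions are the following.

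- **A converse to Random Fourier Rotations.** Let $G$ be a Lie group with finitely many components, or a discrete locally residually finite group. Some single dimension admits unbiased rotations for all priors on $G$ if and only if $G$ is *virtually abelian*, meaning that it has an abelian subgroup of finite index.
- **The exact bias otherwise.** On every other group in these classes, the minimax relative bias depends only on the type of rotation. For planar rotations it is $1-\pi/4\approx21.5\%$. If queries and keys share their planar rotations and the logits may be rescaled, it is $(4-\pi)/(4+\pi)$.
- **An optimal sampler.** The classical rounding of a Gaussian field attains these values, although it makes no use of the group structure.

## 2 Related Work

### 2.1 RoPE and Its Extensions

STRING [3] and nD-RoPE [4] extend RoPE to $\mathbb R^n$ using commuting rotations. Encodings of poses and trees use group representations [5, 6] or finite quadratures of them [7]. Our lower bounds cover every position-dependent orthogonal transformation of queries and keys, with arbitrary randomness.

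### 2.2 Fourier Features

The construction of [1] builds on random Fourier features [8], which are unbiased and have constant norm. Unbiased random features exist on compact groups [9], but their norms generally vary. We show that the two properties cannot be combined for all priors on a non-abelian connected Lie group.

### 2.3 Grothendieck Inequalities

Gaussian rounding and the constants $2/\pi$, $\pi/4$ and $\gamma(n)$ below come from the positive semidefinite Grothendieck inequality [10–13]. The usual tight examples live on spheres of growing dimension. Conlon and Zhao [14] applied Grothendieck's inequality to Cayley graphs, and Bannink et al. [15] showed that the resulting constant is optimal when the symmetry group may be chosen freely. Our contribution is to find asymptotically tight examples for the positive semidefinite inequality inside *each fixed group* of our classes that is not virtually abelian.

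Virtually abelian groups also mark the boundary in theorems of Moore [19] and Losert [21]. Our proof borrows the lacunary central limit argument of Salem and Zygmund [16], the vector $(j^{-1/2})_j$ from Green's work on transitive sets [17], and the idea of group contraction [22].

## 3 Methodology

### 3.1 Motivation

If the rotations form a random representation, the trace of their mean is invariant under conjugation. Such schemes miss most priors on a non-abelian group for an elementary reason. We therefore allow a much larger class.

Let $G$ be a Lie group or a discrete group. A *prior* is a continuous positive-definite function $f:G\to\mathbb R$ with $f(e)=1$.

A *block type* is a closed subgroup $\Gamma\subset O(b)$ that contains $-I$ and acts irreducibly on $\mathbb R^b$. RoPE uses blocks from $SO(2)$, and $\Gamma=O(d)$ allows every orthogonal transformation of a $d$-dimensional head. The bias of a block-diagonal scheme is the largest bias of its blocks, so we consider one block.

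A *scheme* is a jointly random family $Q_g,K_g\in\Gamma$, indexed by $g\in G$. It may depend on $f$, and it is *tied* if $Q_g=K_g$. Its *relative bias* is the least $\beta$ such that

$$
\left|\mathbb E\,(Q_gq)^\top(K_hk)-q^\top k\,f(g^{-1}h)\right|\le\beta\,|f(g^{-1}h)|\,\|q\|\,\|k\|
$$

for all $g,h,q,k$. Its *absolute bias* is defined in the same way without the factor $|f(g^{-1}h)|$. Put

$$
\beta_\Gamma(G)=\sup_{\text{priors}}\ \inf_{\text{schemes}}\ \text{relative bias}.
$$

The theorem of [1] says that $\beta_{SO(2)}(\mathbb R)=0$.

### 3.2 The Dichotomy

Give $\mathbb R^{b\times b}$ the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)/b$, so that $\Gamma$ lies in the unit sphere. The seminorm $\nu(A)=\max_{R\in\Gamma}\langle R,A\rangle$ satisfies $\nu(A)\le\|A\|$. Define

$$
w(\Gamma)=\max\left\{(\mathbb E\,\nu(\Xi))^2:\ \Xi\text{ a centered Gaussian matrix},\ \mathbb E\|\Xi\|^2=1\right\}.
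$$

Let $\gamma(n)=(\mathbb E\|\zeta\|)^2/n$ for a standard Gaussian $\zeta\in\mathbb R^n$. The function $\lambda\mapsto\mathbb E(\sum_i\lambda_i\zeta_i^2)^{1/2}$ is concave and symmetric, so on the simplex it is largest at equal weights. Hence $w(\Gamma)\le\gamma(b^2)<1$.

For signs, planar rotations and unit quaternions, $\nu$ is the length of the projection onto a subspace of dimension $1$, $2$ and $4$. The values of $w$ are therefore $2/\pi$, $\pi/4$ and $9\pi/32$.

A group is *locally residually finite* if the elements of each finitely generated subgroup are separated by that subgroup's finite quotients. Finite groups qualify, and so do all matrix groups over a field, by Malcev's theorem [23].

**Theorem 3.1.** *Let $\Gamma$ be a block type and $w=w(\Gamma)$.*

1. *Every $G$ has $\beta_\Gamma(G)\le1-w$, using tied schemes.*
2. *If $G$ has an abelian subgroup of index $k<\infty$, then every prior has an unbiased tied scheme in $SO(2^k)$.*
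3. *Suppose that $G$ is a Lie group with non-abelian Lie algebra, or a discrete locally residually finite group that is not virtually abelian. Then*
$$\beta_\Gamma(G)=1-w.$$
*Moreover, some prior on $G$ forces absolute bias at least $c_\Gamma>0$, where $c_\Gamma$ does not depend on $G$.*
4. *For every $\delta>0$ there is $J=J(\Gamma,\delta)$ such that $\beta_\Gamma(G)\ge1-w-\delta$ for every discrete locally residually finite $G$ with no abelian subgroup of index at most $J$.*

A Lie group with finitely many components is virtually abelian exactly when its Lie algebra is abelian. Parts 2 and 3 thus give the characterization stated in the introduction. Part 4 includes finite groups.

### 3.3 Optimal Rotations

Both constructions in this subsection adapt known ones.

**Proposition 3.2 (Gaussian Rotations).** *Let $\rho$ be a real positive-definite kernel with unit diagonal on any set. There are random $R_g\in\Gamma$ such that*
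$$\mathbb E R_g^\top R_h=c(g,h)\,\rho(g,h)\,I,\qquad w\le c(g,h)\le1.$$

*Proof.* Write a maximizer in the definition of $w$ as $\Xi=L\zeta$, with $L$ linear and $\zeta$ standard Gaussian. Choose a measurable $R(\zeta)\in\Gamma$, odd almost everywhere, with $\langle R(\zeta),L\zeta\rangle=\nu(L\zeta)$.

Expand $R=\sum_\alpha R_\alpha H_\alpha$ in orthonormal Hermite polynomials. Put $W_j=\sum_{|\alpha|=j}R_\alpha^\top R_\alpha$ and $w_j=\operatorname{tr}W_j/b$. The $w_j$ are nonnegative, sum to one, and vanish for even $j$. Cauchy–Schwarz gives $w_1\ge(\mathbb E\langle R(\zeta),L\zeta\rangle)^2=w$.

Let $(\zeta_g)$ be a Gaussian field whose coordinates are independent and have covariance $\rho$. Let $U$ be an independent Haar element of $\Gamma$, and set $R_g=R(\zeta_g)U$. The matrix $\mathbb E\,U^\top W_jU$ is symmetric and commutes with $\Gamma$, so it equals $w_jI$ by irreducibility. Hence

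$$
\mathbb E R_g^\top R_h=\rho(g,h)\sum_{j\text{ odd}}w_j\,\rho(g,h)^{j-1}I,
$$

and the sum lies in $[w_1,1]$. ∎

For RoPE blocks the construction is as follows.

> **Algorithm 1: Gaussian Phase Rotations**
>
> 1. For each feature pair $j$, draw independent real Gaussian fields $\zeta_j,\zeta_j'$ with covariance $f(g^{-1}h)$.
> 2. At position $g$, rotate the $j$-th pair of the query and of the key by the angle $\arg(\zeta_j(g)+i\zeta_j'(g))$.

**Proposition 3.3 (Virtually Abelian Groups).** *Part 2 of Theorem 3.1 holds.*

*Proof.* Put $d=2^k$. The kernels that have an unbiased tied scheme form a convex set. It is closed under pointwise limits, because the Radon probability measures on $SO(d)^G$ form a compact set.

By Gelfand–Raikov theory [20], every prior is a pointwise limit of convex combinations of functions $\operatorname{Re}\langle v,\pi(g)v\rangle$, with $\pi$ irreducible unitary and $\|v\|=1$. It suffices to treat these. Since $G$ has an abelian subgroup of index $k$, we have $\dim\pi\le k$ (see [19]). We may thus regard $v_g=\pi(g)v$ as a unit vector in $\mathbb R^{2k}$.

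The Hurwitz–Radon theorem [24] provides $E_1=I,E_2,\dots,E_{2k}\in O(d)$ with $E_i^\top E_j+E_j^\top E_i=2\delta_{ij}I$. As in Tsirelson's construction [25], set $R_g=\sum_i(v_g)_iE_i$. This matrix is orthogonal, and it has determinant one because the sphere is connected. Also $\operatorname{tr}(R_g^\top R_h)/d=\langle v_g,v_h\rangle$. Conjugating all $R_g$ by one Haar element of $O(d)$ makes the mean of $R_g^\top R_h$ equal to $\langle v_g,v_h\rangle I$. ∎

### 3.4 Hard Priors from Large Frequency Orbits

Given a prior and finitely many positions, let $M_{ij}=f(g_i^{-1}g_j)$ be their Gram matrix. Define

$$
r(M)=\max_{Q_i,K_j\in\Gamma}\ \frac{\sum_{i,j}M_{ij}\langle Q_i,K_j\rangle}{\sum_{i,j}M_{ij}^2}.
$$

**Lemma 3.4.** *Every scheme for $f$ has relative bias at least $1-r(M)$, and absolute bias at least $(1-r(M))\sum M_{ij}^2/\sum|M_{ij}|$.*

*Proof.* Put $\widetilde M_{ij}=\mathbb E\langle Q_{g_i},K_{g_j}\rangle$. Then
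$$\sum M_{ij}(M_{ij}-\widetilde M_{ij})\ge(1-r(M))\sum M_{ij}^2.$$
Both claims follow, since $|M_{ij}-\widetilde M_{ij}|\le\|M_{ij}I-\mathbb E Q_{g_i}^\top K_{g_j}\|_{\rm op}$. ∎

Both bounds are continuous in $M$.

Random Fourier Rotations succeed because each sample commits to one frequency. We prevent this by choosing frequencies that the group permutes, and giving them weights spread over many scales. In every sample, the frequencies with moderate amplitude then carry little energy, and those with large amplitude are too rare to matter. The remaining frequencies obey a central limit theorem.

The next two lemmas, proved in Appendix A, provide that limit theorem and frequencies to which it applies.

**Lemma 3.5 (Lacunary Sums).** *For all $\varepsilon,B>0$ there is $\eta>0$ with the following property. Let $\xi_j$ be finitely many random matrices in $\mathbb R^{b\times b}$ with $\|\xi_j\|\le c_j$, where $\sum c_j^2\le B$ and $\max c_j^2\le2\eta$. Suppose that, for every matrix $\Theta$, the variables $u_j=\langle\Theta,\xi_j\rangle$ satisfy two conditions:*

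- *$\mathbb E\prod_{j\in S}u_j=0$ for every nonempty set $S$;*
- *the squares $u_j^2$ are pairwise uncorrelated.*

*Then $\mathbb E\,\nu(\sum\xi_j)\le(w\,\mathbb E\|\sum\xi_j\|^2)^{1/2}+\varepsilon$.*

**Lemma 3.6 (Frequency Selection).** *Any set of more than $12^m$ characters of a finite abelian group contains $\chi_1,\dots,\chi_m$ such that, for some character $\psi$:*

- *no product $\prod_{j\in S}\chi_j^{\pm1}$ with $S\ne\emptyset$ is a power of $\psi$;*
- *either $\chi_j^2=\psi$ for all $j$, or else $\psi=1$ and $\chi_i^2\ne\chi_j^{\pm2}$ for all $i\neq j$.*

**Proposition 3.7 (Hard Priors).** *For every $\varepsilon\in(0,1)$ there is $m=m(\Gamma,\varepsilon)$ with the following property. Let $H$ be a finite group and $A$ an abelian normal subgroup. Let $\chi$ be a character of $A$ with more than $12^m$ conjugates under $H$. Then $\pi=\operatorname{Ind}_A^H\chi$ has a unit vector $v$ such that the matrix $M_{gh}=\operatorname{Re}\langle\pi(g)v,\pi(h)v\rangle$, indexed by $H$, satisfies*

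$$
r(M)\le(\sqrt w+4\varepsilon)^2,\qquad \sum|M_{gh}|\le2m^2\sum M_{gh}^2 .
$$

*Proof.* **Construction.** Take $\eta\le\varepsilon^2$ from Lemma 3.5 with $B=2/\varepsilon^2$. Put $\Lambda_m=\sum_{j\le m}1/j$, and choose $m$ so that

$$
\frac{1+2\ln(1/\eta)}{\Lambda_m}\le\varepsilon^2. \tag{1}
$$

Realize $\pi$ over $\mathbb F=\mathbb R$ if $\chi$ is real, and over $\mathbb F=\mathbb C$ otherwise. Let $\kappa=\dim_{\mathbb R}\mathbb F$. The representation space $\mathcal V$ is an orthogonal sum of $\mathbb F$-lines $E_t$, $t\in H/A$, which $H$ permutes by left multiplication. Its real dimension is $n=\kappa|H/A|$.

The subgroup $A$ acts on these lines by the conjugates of $\chi$. Select conjugates $\chi_1,\dots,\chi_m$ by Lemma 3.6, and let $e_j$ be a unit vector in a line $E_{t_j}$ on which $A$ acts by $\chi_j$. Define

$$
p_j=\frac1{j\Lambda_m},\qquad v=\sum_{j=1}^m\sqrt{p_j}\,e_j,\qquad v_g=\pi(g)v .
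$$

**The main estimate.** We claim that every real-linear $T:\mathcal V\to\mathbb R^{b\times b}$ with $\|T\|_{\rm HS}^2=n$ satisfies

$$
\mathbb E_{g\in H}\,\nu(Tv_g)\le\sqrt w+4\varepsilon. \tag{2}
$$

Put $\alpha_t=\|T|_{E_t}\|_{\rm HS}^2/\kappa$. These numbers have average one. Write $g=sa$, with $s\in H$ and $a\in A$ independent and uniform. Then

$$
Tv_{sa}=\sum_j\xi_j,\qquad \xi_j=\sqrt{p_j}\;T\big(\chi_j(a)\,\pi(s)e_j\big).
$$

Fix $s$ and put $\tau_j=p_j\alpha_{st_j}$. In the complex case $\chi_j^2\ne1$, so in both cases $\chi_j(a)$ is isotropic in $\mathbb F$. Therefore

$$
\mathbb E_a\|\xi_j\|^2=\tau_j,\qquad\|\xi_j\|^2\le2\tau_j .
$$

The $\xi_j$ are orthogonal in $L^2(A)$, since $\chi_i\neq\chi_j^{\pm1}$ for $i\ne j$.

When $s$ is uniform, the coset $st_j$ is uniform in $H/A$ for every $j$. In particular $\mathbb E_s\sum_j\tau_j=1$. For each $s$, we split the sum according to the size of $\tau_j$.

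*Large terms, $\tau_j\ge1/\eta$.* Here $\mathbb E_a\|\xi_j\|\le\sqrt{\tau_j}\le\varepsilon\tau_j$. These terms contribute at most $\varepsilon$ to (2).

*Medium terms, $\eta<\tau_j<1/\eta$.* By orthogonality, the mean square of their sum, over $s$ and $a$, equals

$$
\mathbb E_{t\in H/A}\Big[\alpha_t\sum_{j:\ \eta<p_j\alpha_t<1/\eta}p_j\Big].
$$

For fixed $t$, the indices in the inner sum lie in an interval whose endpoints have ratio $\eta^{-2}$. By (1), the inner sum is at most $\varepsilon^2$. These terms also contribute at most $\varepsilon$.

*Small terms, $\tau_j\le\eta$.* Let $\Sigma$ be their sum and $\sigma^2=\mathbb E_a\|\Sigma\|^2$. If $\sigma>1/\varepsilon$, then $\mathbb E_a\nu(\Sigma)\le\sigma\le\varepsilon\sigma^2$.

If $\sigma\le1/\varepsilon$, condition on $\psi(a)$. A character that is not a power of $\psi$ has conditional mean zero. Each $u_j=\langle\Theta,\xi_j\rangle$ is a combination of $\chi_j$ and $\chi_j^{-1}$, so the product condition of Lemma 3.5 holds. Each $u_j^2$ is a combination of $1$ and $\chi_j^{\pm2}$. The squares are therefore conditionally constant in the first alternative of Lemma 3.6, and uncorrelated in the second.

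Apply Lemma 3.5 conditionally, with $c_j^2=2\tau_j$, and then apply Jensen's inequality. This gives $\mathbb E_a\nu(\Sigma)\le\sqrt w\,\sigma+\varepsilon$.

In both cases $\mathbb E_a\nu(\Sigma)\le\sqrt w\,\sigma+\varepsilon+\varepsilon\sigma^2$. Since $\mathbb E_s\sigma^2\le1$, the small terms contribute at most $\sqrt w+2\varepsilon$. This proves (2).

**Conclusion.** Regard $\mathcal V$ as a real Euclidean space. For any $Q:H\to\Gamma$, duality and (2) give

$$
\|\mathbb E_g\,v_g\otimes Q_g\|=\max_{\|T\|_{\rm HS}=1}\mathbb E_g\langle Q_g,Tv_g\rangle\le\frac{\sqrt w+4\varepsilon}{\sqrt n}.
$$

Cauchy–Schwarz now gives $\mathbb E_{g,h}M_{gh}\langle Q_g,K_h\rangle\le(\sqrt w+4\varepsilon)^2/n$. On the other hand,
$$\mathbb E_{g,h}M_{gh}^2=\|\mathbb E_g v_gv_g^\top\|_{\rm HS}^2\ge1/n,$$
because this $n\times n$ matrix has trace one. This bounds $r(M)$.

Finally, $M_{gh}=0$ unless $gt_i=ht_j$ for some $i,j$. Hence $\mathbb E|M_{gh}|\le m^2/|H/A|\le2m^2/n$, which gives the second bound. ∎

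### 3.5 Transferring Hard Priors to Other Groups

For an odd prime $p$, let $H_p$ be the Heisenberg group modulo $p$. It is generated by $x$ and $y$, and $z=xyx^{-1}y^{-1}$ is central. Put $\theta=2\pi/p$. On $A=\langle y,z\rangle$, define $\chi(y)=1$ and $\chi(z)=e^{i\theta}$. This character has $p$ conjugates, so Proposition 3.7 applies once $p>12^m$.

The group $SO(3)$ contains no $H_p$. Nevertheless, its priors reproduce the Gram matrices we need.

**Proposition 3.8 (Lie Groups).** *Let $G$ be a Lie group with non-abelian Lie algebra $\mathfrak g$. Let $v$ be a unit vector in the space $\mathcal V$ of $\pi=\operatorname{Ind}_A^{H_p}\chi$. Then $(\operatorname{Re}\langle\pi(g)v,\pi(h)v\rangle)_{g,h\in H_p}$ is a limit of Gram matrices of priors on $G$. The priors can be taken smooth, with their supports and all positions in any given neighborhood of the identity.*

*Proof.* Put $U=\pi(x)$ and $V=\pi(y)$, so that $UV=e^{i\theta}VU$. Choose $X,Y\in\mathfrak g$ and a linear functional $\omega$ with $\omega([X,Y])=\theta$. On $L^2(\mathfrak g;\mathcal V)$ define the unitary operator

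$$
(W_X\phi)(Z)=e^{i\omega([X,Z])/2}\phi(Z-X),
$$

and define $W_Y$ likewise. Direct computation gives $W_XW_Y=e^{i\theta}W_YW_X$.

*From $\mathcal V$ to $\mathfrak g$.* The vectors $X,Y$ are linearly independent. Choose a smooth, compactly supported scalar function $\phi_0$ of unit norm whose translates by $\mathbb ZX+\mathbb ZY$ have disjoint supports. Then

$$
I_Lu=\frac1L\sum_{0\le j,k<L}(W_X^jW_Y^k\phi_0)\otimes(U^jV^k)^{-1}u
$$

is an isometry from $\mathcal V$ into $L^2(\mathfrak g;\mathcal V)$.

The operator $W_X$ sends the $(j,k)$ term of $I_Lu$ to the $(j+1,k)$ term of $I_LUu$. Since the two commutation relations agree, $W_Y$ sends it to the $(j,k+1)$ term of $I_LVu$. Only boundary terms remain, so

$$
\|W_XI_L-I_LU\|\le\sqrt{2/L},\qquad\|W_YI_L-I_LV\|\le\sqrt{2/L}. \tag{3}
$$

*From $\mathfrak g$ to $G$.* Normalize left Haar measure to have density one at the origin in exponential coordinates. Let $\lambda$ be the left regular representation on $L^2(G;\mathcal V)$. For smooth compactly supported $\phi$ and small $t>0$, define

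$$
(S_t\phi)(\exp tZ)=t^{-\dim\mathfrak g/2}\,e^{-i\omega(Z)/t}\phi(Z)
$$

on the exponential chart, and set $S_t\phi=0$ elsewhere. Then $\langle S_t\phi,S_t\phi'\rangle\to\langle\phi,\phi'\rangle$ as $t\to0$.

The Baker–Campbell–Hausdorff formula gives, uniformly for bounded $Z$,

$$
\exp(-tX)\exp(tZ)=\exp\Big(t\big(Z-X-\tfrac t2[X,Z]+O(t^2)\big)\Big).
$$

Substituting this into the definition of $S_t$, we obtain

$$
\big\|\lambda(\exp tX)S_t\phi-e^{i\omega(X)/t}S_tW_X\phi\big\|\to0, \tag{4}
$$

and the same holds for $Y$. By Dirichlet's simultaneous approximation theorem, we can let $t\to0$ along a sequence on which both $e^{i\omega(X)/t}$ and $e^{i\omega(Y)/t}$ tend to one.

Write each $g\in H_p$ as a fixed positive word in $x,y$. Let $g_t\in G$ be the same word in $\exp tX,\exp tY$. Put $\Phi=S_tI_Lv$. Applying (3) and (4) one letter at a time gives

$$
\lim_{L\to\infty}\lim_{t\to0}\ \langle\lambda(g_t)\Phi,\lambda(h_t)\Phi\rangle=\langle\pi(g)v,\pi(h)v\rangle .
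$$

The function $\operatorname{Re}\langle\Phi,\lambda(\cdot)\Phi\rangle/\|\Phi\|^2$ is a smooth prior. For fixed $L$, its support and the positions $g_t$ shrink to the identity as $t\to0$. ∎

For discrete groups we use *sections*, that is, quotients of subgroups. A prior on a section lifts to the subgroup and extends by zero to a prior on $G$. Its Gram matrices therefore occur on $G$ as well. The following statement is proved in Appendix A.3.

**Proposition 3.9 (Discrete Groups).** *For every $N$ there is $J(N)$ with the following property. Let $G$ be locally residually finite. Suppose that, in every finite section of $G$, each character of each abelian normal subgroup has at most $N$ conjugates. Then $G$ has an abelian subgroup of index at most $J(N)$.*

*Proof of Theorem 3.1.* Parts 1 and 2 follow from Propositions 3.2 and 3.3.

Fix $\varepsilon$ and let $m=m(\Gamma,\varepsilon)$. If $G$ is a Lie group with non-abelian Lie algebra, Proposition 3.8 approximates a matrix from Proposition 3.7 by Gram matrices on $G$. If $G$ is discrete and locally residually finite, with no abelian subgroup of index at most $J(12^m)$, then Proposition 3.9 supplies a section to which Proposition 3.7 applies. In both cases Lemma 3.4 gives

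$$
\beta_\Gamma(G)\ge1-(\sqrt w+4\varepsilon)^2 .
$$

This proves part 4. Letting $\varepsilon\to0$ proves the equality in part 3.

For the absolute bias, fix one $\varepsilon$ with $\sqrt w+4\varepsilon<1$. By Lemma 3.4 and continuity, we may take $c_\Gamma=(1-(\sqrt w+4\varepsilon)^2)/(3m^2)$. ∎

## 4 Consequences

In §4.1–4.3, $G$ is any group covered by part 3 of Theorem 3.1.

**Table 1.** Minimax relative bias on such a group, without rescaling.

| Block type | $\beta_\Gamma(G)$ |
|---|---|
| Signs | $1-2/\pi\approx0.363$ |
| Planar rotations | $1-\pi/4\approx0.215$ |
| Unit quaternions | $1-9\pi/32\approx0.116$ |
| All of $O(d)$ | $1-w(O(d))\ge1-\gamma(d^2)>0$ |

### 4.1 Commuting Rotations

Suppose that all matrices in each sample of a scheme commute, as in STRING. In some orthonormal basis, they split simultaneously into planar rotations and signs. The inner product $\langle Q_g,K_h\rangle$ is then a convex combination of the inner products of the blocks, and signs embed in $SO(2)$ as $\pm I$.

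The proof of Lemma 3.4 therefore applies with the value of $r(M)$ for $SO(2)$. The minimax relative bias of commuting schemes is exactly $1-\pi/4$ in every even head dimension. Neither extra width nor a learned basis reduces it.

### 4.2 Rescaling the Logits

Suppose that the logits are multiplied by a constant $c>0$, and that the result has relative bias $\beta$. The proof of Lemma 3.4 gives $c\,r(M)\ge1-\beta$. For a tied scheme, taking $g=h$ gives $c\le1+\beta$.

The minimax relative bias of rescaled tied schemes is thus at least $(1-w)/(1+w)$. Proposition 3.2 attains this value with $c=2/(1+w)$. For planar rotations it is $(4-\pi)/(4+\pi)\approx0.120$.

Untied rotations combined with rescaling can remove the bias, by Grothendieck's inequality. For planar rotations, Haagerup's bound [11] shows that $c=1.405$ suffices. Our result shows that no gain below $4/\pi\approx1.273$ works for all priors on $G$.

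### 4.3 Random Features of Constant Norm

The lower bound used only that $\Gamma$ is a compact symmetric subset of a Euclidean unit sphere. It therefore applies to random feature maps $\phi:G\to S^{n-1}$ that estimate $f(g^{-1}h)$ by $\langle\phi(g),\phi(h)\rangle$. Their minimax relative bias is exactly $1-\gamma(n)$. Normalized Gaussian fields attain it, by the expansion in Proposition 3.2. On abelian groups the bias is zero already for $n=2$.

### 4.4 The Cosine Prior for Cameras

The extremal priors change sign and have many small values, but simple priors are obstructed too. On $SO(3)$, fix a unit vector $u$ and let $f(g)=u^\top gu$. This is the cosine of the angle between two viewing directions.

For uniform $v\in S^2$ and $T:\mathbb R^3\to\mathbb R^2$ with $\|T\|_{\rm HS}=1$, concavity and symmetry give
$$\mathbb E\|Tv\|\le\mathbb E\sqrt{(v_1^2+v_2^2)/2}=\frac{\pi}{4\sqrt2}.$$
Under Haar measure, $\mathbb Ef^2=1/3$ and $\mathbb E|f|=1/2$. Apply the duality step of Proposition 3.7 and Lemma 3.4 to finite sets that approach Haar measure. Every planar scheme for this prior has relative bias at least $1-3\pi^2/32>0.074$, and absolute bias greater than $0.049$.

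## 5 Conclusion

Among Lie groups with finitely many components and discrete locally residually finite groups, unbiased modulation of all priors by rotations of one fixed dimension is possible exactly on the virtually abelian ones. On the others, invariance gives no advantage in worst-case relative bias, and Gaussian rounding is optimal.

These results concern worst-case priors and the mean of the logit, and they make no prediction about trained models. We have not determined the optimal absolute bias, and our constant $c_\Gamma$ is very small. We also leave open the case of arbitrary discrete groups, and the sharp constants on homogeneous spaces such as $S^2$.

## References

[1] Y. Chen, J. Ainslie, K. Choromanski, X. Gao, S.-L. Wu, Y. Yuan, Q. Sun. ClockRoPE: Random Fourier Rotations for Temporal Routine Modeling. arXiv:2607.26369.

[2] J. Su et al. RoFormer: Enhanced Transformer with Rotary Position Embedding. arXiv:2104.09864.

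[3] C. Schenck et al. Learning the RoPEs: Better 2D and 3D Position Encodings with STRING. 2025.

[4] B. Li et al. nD-RoPE: A Generalized RoPE for n-Dimensional Position Embedding. arXiv:2606.12146.

[5] T. Miyato, B. Jaeger, M. Welling, A. Geiger. GTA: A Geometry-Aware Attention Mechanism for Multi-View Transformers. ICLR, 2024.

[6] K. Kogkalidis, J.-P. Bernardy, V. Garg. Algebraic Positional Encodings. NeurIPS, 2024.

[7] Mackey-SE(3)-RoPE: A Unitary Geometric Encoding for 3D Attention. arXiv:2612.46967.

[8] A. Rahimi, B. Recht. Random Features for Large-Scale Kernel Machines. NeurIPS, 2007.

[9] I. Azangulov, A. Smolensky, A. Terenin, V. Borovitskiy. Stationary Kernels and Gaussian Processes on Lie Groups and their Homogeneous Spaces I. arXiv:2208.14960.

[10] N. Alon, A. Naor. Approximating the Cut-Norm via Grothendieck's Inequality. SIAM J. Comput., 2006.

[11] U. Haagerup. A New Upper Bound for the Complex Grothendieck Constant. Israel J. Math., 1987.

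[12] J. Briët, F. M. de Oliveira Filho, F. Vallentin. Grothendieck Inequalities for Semidefinite Programs with Rank Constraint. arXiv:1011.1754.

[13] J. Briët, H. Buhrman, B. Toner. A Generalized Grothendieck Inequality and Nonlocal Correlations that Require High Entanglement. Comm. Math. Phys., 2011.

[14] D. Conlon, Y. Zhao. Quasirandom Cayley Graphs. Discrete Analysis, 2017.

[15] T. Bannink, J. Briët, F. Labib, H. Maassen. Quasirandom Quantum Channels. Quantum, 2020.

[16] R. Salem, A. Zygmund. On Lacunary Trigonometric Series. Proc. Natl. Acad. Sci. USA, 1947.

[17] B. Green. On the Width of Transitive Sets: Bounds on Matrix Coefficients of Finite Groups. Duke Math. J., 2020.

[18] I. M. Isaacs. *Character Theory of Finite Groups*, 1976, and *Finite Group Theory*, 2008.

[19] C. C. Moore. Groups with Finite Dimensional Irreducible Representations. Trans. Amer. Math. Soc., 1972.

[20] G. B. Folland. *A Course in Abstract Harmonic Analysis*. 1995.

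[21] V. Losert. On Tensor Products of Fourier Algebras. Arch. Math., 1984.

[22] E. İnönü, E. P. Wigner. On the Contraction of Groups and Their Representations. Proc. Natl. Acad. Sci. USA, 1953.

[23] A. I. Malcev. On Isomorphic Matrix Representations of Infinite Groups. Mat. Sbornik, 1940.

[24] D. B. Shapiro. *Compositions of Quadratic Forms*. 2000.

[25] B. S. Tsirelson. Quantum Analogues of the Bell Inequalities. J. Soviet Math., 1987.

[26] D. Gorenstein, R. Lyons, R. Solomon. *The Classification of the Finite Simple Groups, Number 3*. 1998.

## A Proofs

### A.1 Proof of Lemma 3.5

Suppose that there are counterexamples with $\eta\to0$. The sums $\sum\xi_j$ are centered and have second moments at most $B$. Pass to a subsequence on which their covariances converge, and let $\Xi$ be a centered Gaussian matrix with the limiting covariance.

Fix $\Theta$. The expansion $e^{iu}=(1+iu)\exp(-u^2/2+O(|u|^3))$ gives

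$$
e^{i\sum u_j}=\prod_j(1+iu_j)\cdot\exp\Big(-\tfrac12\sum_ju_j^2+o(1)\Big),
$$

with a uniform error term. The product has mean one and modulus at most $\exp(B\|\Theta\|^2/2)$. The sum $\sum u_j^2$ has variance at most $2\eta B\|\Theta\|^4$, which tends to zero, and its mean tends to $\mathbb E\langle\Theta,\Xi\rangle^2$.

Hence the characteristic functions converge, and $\sum\xi_j\to\Xi$ in distribution. Since the second moments are bounded,

$$
\mathbb E\,\nu\Big(\sum\xi_j\Big)\to\mathbb E\,\nu(\Xi)\le(w\,\mathbb E\|\Xi\|^2)^{1/2}.
$$

As $\mathbb E\|\sum\xi_j\|^2\to\mathbb E\|\Xi\|^2$, this is a contradiction. ∎

### A.2 Proof of Lemma 3.6

Suppose first that the characters have more than $2\cdot3^m$ distinct squares. Keep one character for each square, and put $\psi=1$. Choose $\chi_j$ successively, avoiding all products of earlier choices with exponents in $\{-1,0,1\}$, and requiring $\chi_j^2\ne\chi_i^{\pm2}$ for $i<j$. At most $3^m+2m\le2\cdot3^m$ candidates are excluded at each step.

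Otherwise, more than $2^m$ of the characters share a square $\psi$. Choose $\chi_j$ among them, outside the subgroup generated by $\psi,\chi_1,\dots,\chi_{j-1}$. This is possible because an abelian group with $j$ generators contains at most $2^j$ square roots of any element.

In both cases, the condition on products follows by considering the largest index in $S$. ∎

### A.3 Proof of Proposition 3.9

"Bounded" means bounded in terms of $N$. The hypothesis passes to sections. We use the following standard facts about finite groups [18].

- If all irreducible degrees are bounded, there is an abelian subgroup of bounded index (Isaacs–Passman). Conversely, the index of an abelian subgroup bounds all irreducible degrees.
- An abelian subgroup of index $k$ yields a characteristic abelian subgroup of index at most $k^2$ (Chermak–Delgado).
- The generalized Fitting subgroup $F^*$ contains its centralizer. Its quotient by the Fitting subgroup $F$ is a direct product of non-abelian simple groups.

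**Products of simple groups.** We first bound the order of any such product that satisfies the hypothesis.

Every non-abelian finite group contains a minimal non-abelian subgroup, which is solvable by the Miller–Moreno theorem. A normal subgroup of prime index in it is abelian and noncentral, so it has a character with at least two conjugates. A product of $\ell$ non-abelian groups therefore yields an orbit of size at least $2^\ell$. This bounds the number of factors.

By the classification [26], a non-abelian simple group of large order has a section $\mathrm{Alt}(n)$ with $n$ large, or a section $PSL_2(q)$ or $Sz(q)$ with $q$ large. Each of these yields a large orbit:

- $\mathrm{Alt}(n)$ contains $\mathrm{Alt}(4)^{\lfloor n/4\rfloor}$.
- A Borel subgroup of $PSL_2(q)$ has an orbit of size at least $(q-1)/2$ on the characters of its unipotent radical.
- A Borel subgroup of $Sz(q)$ has an orbit of size $q-1$ on the characters of the center of its Sylow $2$-subgroup.

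Thus each factor has bounded order as well.

**Finite groups.** It suffices to bound the degree of each irreducible representation. Replace $G$ by its image, so that the representation is faithful.

If $A$ is abelian and normal, its weights form one orbit by Clifford's theorem, so there are at most $N$ of them. Thus $A$ is generated by $N$ elements, and $|G:C_G(A)|\le N!$. If $G$ is nilpotent, a maximal abelian normal subgroup is its own centralizer, so the degree is at most $N!$. This proves the proposition for finite nilpotent groups.

For general $G$, it follows that $F$ has a characteristic abelian subgroup $A$ of bounded index. We may assume that $A\supseteq Z(F)$. Then $C_G(F^*)=Z(F^*)\subseteq A$. By the previous step, $|F^*:A|$ is bounded.

Let $C\subseteq G$ be the subgroup acting trivially on both $A$ and $F^*/A$. It has bounded index. For $c\in C$, the map $u\mapsto cuc^{-1}u^{-1}$ is a cocycle from $F^*/A$ to $A$. This defines a homomorphism $C\to H^1(F^*/A,A)$ with kernel $A\,C_G(F^*)=A$.

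The target has boundedly many generators and is annihilated by $|F^*/A|$, so its order is bounded. Hence $|G:A|$ is bounded, and so is the degree. Let $J=J(N)$ be the resulting index bound for all finite groups that satisfy the hypothesis.

**Infinite groups.** A finitely generated subgroup $G_0$ has finitely many subgroups of index at most $J$. Suppose that none is abelian. Choose a nontrivial commutator in each, and a finite quotient of $G_0$ in which all these commutators survive. That quotient has an abelian subgroup of index at most $J$, and its preimage gives a contradiction.

Thus the abelian subgroups of index at most $J$ in $G_0$ form a finite nonempty set. As $G_0$ varies, these sets form an inverse system under intersection, so they admit a compatible choice. The union of the chosen subgroups is abelian. Its index is at most $J$, because any $J+1$ elements of $G$ lie in a common $G_0$. ∎
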